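\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\usepackage[algoruled,vlined]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\states}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Fourth-Root Law for Differentially Private Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many trajectories are needed to evaluate a policy under $(\eps,\delta)$-differential privacy, when a trajectory earns total reward at most one and visits each of $N$ states with probability at least $p$. For uniform accuracy $\alpha$ the answer is $1/(p\alpha^2)+1/(\eps p\alpha)+N^{1/4}/(\eps p\sqrt\alpha)$ up to logarithmic factors, whereas perturbed Monte Carlo needs $\sqrt N/(\eps p\alpha)$. The upper bound is attained by a multi-level bootstrapping algorithm, and the lower bound comes from random walks on electrical networks.
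\end{abstract}

\section{Introduction}

Value functions are often estimated from the histories of individual people, such as patients under a treatment protocol or users of an online service. Differential privacy (DP) \citep{dmns} limits what a published estimate can reveal about any one of these histories. \citet{bgp} gave the first DP algorithms for policy evaluation, by perturbing first-visit Monte Carlo estimates. Later work has covered off-policy evaluation \citep{xie}, exploration \citep{vietri}, offline learning \citep{qiao} and transition matrices \citep{gupta}. Balle et al.\ single out one difficulty that separates their problem from regression: a trajectory supplies a return for every state it visits, so one person can move all $N$ regression targets at once. Their noise grows like $\sqrt N$ as a result. However, the targets supplied by one trajectory are tied together by the Markov property. It is natural to ask how much of the factor $\sqrt N$ survives once this is exploited. To our knowledge the question has not been studied.

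In this paper we answer it for processes with bounded total reward. Suppose that every state is visited with probability at least $p$. We show that the number of trajectories necessary and sufficient to estimate all values privately within $\alpha$ is
\begin{equation}\label{eq:main}
\widetilde\Theta\left(\frac{1}{p\alpha^2}+\frac{1}{\eps p\alpha}+\frac{N^{1/4}}{\eps p\sqrt{\alpha}}\right).
\end{equation}
The upper bound makes no assumption on the transition graph, on mixing, or on the length of trajectories. The lower bound holds for every private algorithm with polynomially small $\delta$. Thus the Markov property replaces the factor $\sqrt N/\alpha$ by its square root, and a polynomial dependence on $N$ remains, although $O(\ln N/(p\alpha^2))$ trajectories suffice without privacy. We also settle the variant where the set of frequently visited states is unknown. There the last term of \eqref{eq:main} becomes $\sqrt N/(\eps p)$, which does not involve $\alpha$.

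Sec.~\ref{sec:back} fixes notation and Sec.~\ref{sec:alg} describes the algorithm. Its privacy and utility are analysed in Sec.~\ref{sec:priv} and Sec.~\ref{sec:util}, and the lower bounds appear in Sec.~\ref{sec:low}. Sec.~\ref{sec:conc} discusses related work and open questions. Complete proofs are in the appendices.

\section{Background}\label{sec:back}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, whose value may change from line to line. Numbered constants are fixed. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(N/(p\alpha\eps\delta))$.

\subsection{Differential Privacy}

Two datasets of $m$ trajectories are neighbours, written $X\simeq X'$, if they differ in one trajectory. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\P[\mathcal A(X)\in F]\le e^\eps\P[\mathcal A(X')\in F]+\delta$ for all events $F$ and all $X\simeq X'$, whether or not they were generated by a Markov process. We take $0<\eps\le1$ and $0<\delta<1$.

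We use two standard mechanisms \citep{dr}. Adding $\mathrm{Lap}(1/\eps)$ noise to a number that changes by at most one between neighbours is $(\eps,0)$-DP. For $\eps<1$, adding spherical Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\eps$ to a vector that changes by at most $\Delta$ in Euclidean norm is $(\eps,\delta)$-DP. Privacy parameters add under composition.

\subsection{Policy Evaluation}

A fixed policy turns an MDP into a Markov reward process, with a set $\states$ of $N\ge2$ states and a terminal state $\bot$. In a trajectory $x=(s_0,r_0,\dots,s_{T-1},r_{T-1},s_T=\bot)$, each pair $(r_t,s_{t+1})$ is drawn from an unknown law that depends only on $s_t$. We assume that from every starting state, almost surely,
\begin{equation}\label{eq:total}
T<\infty,\qquad r_t\ge0,\qquad \textstyle\sum_t r_t\le1 .
\end{equation}
This is the normalization of \citet{jiang}. It holds whenever the reward records a final outcome such as recovery, as in the experiments of \citet{bgp}. Some such condition is needed to improve on $\sqrt N$. Without it, a path with independent Bernoulli rewards encodes the mean of a product distribution, for which $\widetilde\Omega(\sqrt N)$ samples are necessary \citep{buv,dssuv}.

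For a public discount factor $\gamma\in[0,1]$, the value function is $V(s)=\E_s\sum_t\gamma^tr_t$. Let $p_s$ be the probability that a trajectory visits $s$, and let $\cM(N,p)$ be the class of processes satisfying \eqref{eq:total} with $p_s\ge p$ for all $s$. We define $m^*$ as the least $m$ with the following property. For every $\gamma$ there is an $(\eps,\delta)$-DP algorithm which, given $m$ independent trajectories of any process in $\cM(N,p)$, achieves $\norm{\hat V-V}_\infty\le\alpha$ with probability at least $2/3$. We define $m^\circ$ in the same way, except that the process need only satisfy \eqref{eq:total} and accuracy is required only on the unknown set $\{s:p_s\ge p\}$.

For comparison, consider the algorithm DP-LSW of \citet{bgp} with tabular features, equal weights and return bound one. If $n_s$ trajectories visit $s$, its noise has standard deviation at least $\eps^{-1}(\sum_s\max\{n_s,1\}^{-2})^{1/2}$ in each coordinate. This is of order $\sqrt N/(\eps mp)$ when the $p_s$ are of order $p$.

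\section{A Private Bootstrapping Algorithm}\label{sec:alg}

The algorithm estimates values in rounds. States whose values have been released are called \emph{anchors}. The return from a new state is accumulated only until the next anchor, and is then completed with the released value of that anchor. When anchors are dense, the vector of returns supplied by one trajectory lies close to its mean in Euclidean norm. We first need an averaging procedure that can exploit this without knowing the mean.

\subsection{Algorithm DP-Mean}

The input $Y$ consists of $n$ partially observed vectors: sets $U_i$ contained in a nonempty index set $D$, and values $y_i\in\R^{U_i}$. The parameters are a radius $R$ and a count $n_0$. Put $\Delta=2R/n_0$ and
\[
\res_i(\mu)=\norm{y_i-\mu|_{U_i}}_2,\qquad J_Y(\mu)=\sum_{i=1}^n h(\res_i(\mu))\qquad(\mu\in\R^D),
\]
where $h(t)=t^2/2$ for $t\le R$ and $h(t)=Rt-R^2/2$ otherwise. The function $J_Y$ is convex and differentiable and attains its minimum. For an integer $k\ge0$, we call $Y$ \emph{$k$-safe} if $J_Y$ has a minimizer $\mu$ such that
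\[
\bigl|\{i: b\in U_i,\ \res_i(\mu)\le R-(k+1)\Delta\}\bigr|\ge n_0+k\qquad\text{for every }b\in D .
\]
Let $\psi_Y$ be the number of integers $k\ge0$ for which $Y$ is $k$-safe. Algorithm~\ref{alg:mean} is an instance of propose-test-release \citep{dl}.

\begin{algorithm}[h]
\caption{DP-Mean}\label{alg:mean}
\KwIn{$Y$, $R$, $n_0$, $\eps$, $\delta$}
Compute the minimizer $\mu_Y$ of $J_Y$ of least norm, and $\psi_Y$\;
\lIf{$\psi_Y+\mathrm{Lap}(2/\eps)\le1+(2/\eps)\ln(1/\delta)$}{return $0$}
Return $\mu_Y+\mathcal N(0,\sigma^2I)$, where $\sigma=2\Delta\sqrt{2\ln(2.5/\delta)}/\eps$\;
\end{algorithm}

\subsection{Algorithm DP-Anchor}

We handle discounting by inserting \emph{cuts}. Each transition into a state $s\in\states$ is, independently with probability $1-\gamma$, redirected through a new state $\bar s$, which moves on to $s$ with reward zero. Let $A_0=\{\bot\}\cup\{\bar s:s\in\states\}$. The extended process is Markov, satisfies \eqref{eq:total}, and has the same visit probabilities $p_s$. In it, $V(s)$ is the expected undiscounted reward collected until $A_0$ is reached. We set $V=0$ on $A_0$ and use $A_0$ as the initial set of anchors.

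Algorithm~\ref{alg:anchor} estimates $V$ on a public target set $\cT\subseteq\states$, with failure probability $\beta$. The constants $C_1,C_2$ are fixed in Appendix~\ref{ap:util}. If $n=0$ or no admissible $K\ge1$ exists, the algorithm returns zero. There are at most $\min\{N,L\}$ rounds, so the batches do not run out.

\begin{algorithm}[h]
\caption{DP-Anchor}\label{alg:anchor}
\KwIn{$X$, $\cT$, $\gamma$, $p$, $\eps$, $\delta$, $\beta$}
Let $L\leftarrow20\ln(2Nm/(\beta\delta))$, $n\leftarrow\lfloor m/L\rfloor$ and $\kappa\leftarrow L/(\eps np)$\;
Let $K$ be the largest power of two not exceeding $\min\{|\cT|,(C_2L\kappa)^{-2}\}$\;
Insert cuts, and split $X$ into disjoint batches of $n$ trajectories\;
Order $\cT$ uniformly at random, and set $A\leftarrow A_0$ and $\hat V|_{A_0}\leftarrow0$\;
\For{$k\in\{1,2,4,\dots,K\}\cup\{|\cT|\}$ in increasing order}{
 Let $B\leftarrow A_0\cup\{\text{first $k$ states of }\cT\}$ and $D\leftarrow B\setminus A$\;
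 Let $\rho\leftarrow2$ if $k\le K$, and $\rho\leftarrow2|\cT|/K$ otherwise\;
 For each trajectory $x_i$ of a fresh batch, let $U_i$ be the set of states in $D$ that it visits\;
 For $b\in U_i$, let $y_{ib}$ be the reward collected from the first visit to $b$ until the next visit to $A$, plus the value of $\hat V$ at the anchor reached\;
 Let $\hat V|_D\leftarrow\text{DP-Mean}(Y,\,C_1L\sqrt\rho,\,np/4,\,\eps,\,\delta)$ and $A\leftarrow B$\;
}
Return $\hat V|_\cT$\;
\end{algorithm}

The exponent $1/4$ can be anticipated as follows. With $K$ random anchors whose values carry noise of size $z$, the squared residual of a trajectory over all $N$ states is about $N/K+Nz^2$. The doubling rounds keep $z\approx1/(\eps mp)$ until $K\approx(\eps mp)^2$. The last round then has radius about $\sqrt N/(\eps mp)$, and so it adds noise of size $\sqrt N/(\eps mp)^2$.

\section{Privacy Analysis}\label{sec:priv}

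The analysis rests on a deterministic stability property of the Huber minimizer. The proofs for this section are in Appendix~\ref{ap:priv}.

\begin{lemma}\label{lem:safe}
If $Y$ is $0$-safe, then $J_Y$ has a unique minimizer. If $Y$ is $k$-safe with $k\ge1$ and $Y'$ differs from $Y$ in one vector, then $Y'$ is $(k-1)$-safe and $\norm{\mu_Y-\mu_{Y'}}_2\le\Delta$.
\end{lemma}

So $\psi_Y$ has sensitivity one, and a large value certifies that $\mu_Y$ is stable. Since each trajectory enters only one round, we obtain the following.

\begin{theorem}\label{thm:priv}
Both DP-Mean and DP-Anchor satisfy $(\eps,\delta)$-DP.
\end{theorem}

\section{Utility Analysis}\label{sec:util}

In this section trajectories are i.i.d., $p_s\ge p$ on $\cT$, and all quantities refer to the process with cuts. ``With high probability'' means with probability at least $1-\beta/(3N)$. The proofs are in Appendix~\ref{ap:util}.

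Consider a round with sets $A\subset B$ and $D=B\setminus A$. Write $\tau_A$ for the first time $t\ge0$ with $s_t\in A$, and $\tau_A^+$ for the first such time $t\ge1$. Let $G(s,y)$ be the expected number of visits to $y$ starting from $s$, and let $G_A(s,y)$ count only the visits before $\tau_A$. Put $q_b=\P_b[\tau_A<\tau_b^+]$. The first lemma says that few distinct states of $D$ occur between anchors, whether one looks forwards or backwards in time.

\begin{lemma}\label{lem:dense}
Let $\ell=2\rho L$. With high probability over the ordering of $\cT$:
\begin{itemize}
\item[(D1)] $\sum_{b\in D}\P_y[\tau_b<\tau_A]\le\ell$ for all $y$;
\item[(D2)] $\sum_{b\in D}G(s,b)\,q_b\,G_A(b,y)\le\ell\,G(s,y)$ for all $s$ and all $y\notin A$;
\item[(D3)] no trajectory in $X$ makes more than $\ell$ first visits to states of $D$ without visiting $A$ in between.
\end{itemize}
\end{lemma}

The heuristic of Sec.~\ref{sec:alg} ignores the sampling error at the anchors. This error has size $1/\sqrt{mp}$, and treating it as noise would only give the exponent $1/3$. We show instead that it varies slowly along trajectories. Call a function $f$ \emph{$A$-consistent} if $f=0$ on $A_0$ and $f(y)=\E_y[r_0+f(s_1)]$ for all $y\notin A$. Define its \emph{energy} by
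\[
\cE(f)=\max_s\ \E_s\sum_{t<T}\one_{s_t\notin A_0}\bigl(r_t+f(s_{t+1})-f(s_t)\bigr)^2 .
\]
The next lemma absorbs the sampling error of a round into $f$, at a small cost in energy.

\begin{lemma}\label{lem:round}
Fix $A,B$ satisfying (D1) and (D2), and assume $np\ge CL$. Let $f$ be $A$-consistent with $\norm f_\infty\le2$ and $\cE(f)\le4$, and suppose $|\hat V-f|\le z$ on $A$. Let $\bar y_b$ be the average of the $y_{ib}$ over $\{i:b\in U_i\}$. With high probability over a fresh batch:
\begin{itemize}
\item[(i)] every $b\in D$ belongs to at least $np/2$ of the sets $U_i$;
\item[(ii)] if (D3) holds, then $\res_i(\bar y)^2\lesssim\ell L+|D|\,(z+L/(np))^2$ for every $i$;
\item[(iii)] there is a $B$-consistent $f'$, equal to $f$ on $A$, such that
\[
\max_{b\in D}|\bar y_b-f'(b)|\le z+\frac{CL}{np},\quad
\norm{f'-f}_\infty\le\sqrt{\frac{8L}{np}},\quad
\sqrt{\cE(f')}\le\sqrt{\cE(f)}+4\ell\sqrt{\frac{L}{np}} .
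\]
\end{itemize}
\end{lemma}

Iterating from $f=V$ gives the main guarantee.

\begin{theorem}\label{thm:up}
If $\eps mp\ge CL^6$, then with probability at least $1-\beta$ the output of DP-Anchor satisfies
\[
\max_{s\in\cT}|\hat V(s)-V(s)|\lesssim\frac{L^2}{\sqrt{mp}}+\frac{L^4}{\eps mp}+\frac{L^6\sqrt N}{(\eps mp)^2}.
\]
In particular, $m^*=\widetilde O\bigl(1/(p\alpha^2)+1/(\eps p\alpha)+N^{1/4}/(\eps p\sqrt\alpha)\bigr)$.
\end{theorem}

When the frequently visited states are unknown, they can first be identified privately.

\begin{corollary}\label{cor:up}
$m^\circ=\widetilde O\bigl(1/(p\alpha^2)+1/(\eps p\alpha)+\sqrt N/(\eps p)\bigr)$.
\end{corollary}

\section{Lower Bounds}\label{sec:low}

Fingerprinting arguments usually hide many independent parameters in the quantity to be estimated. Our parameters play a different role, and the algorithm is never asked to estimate them. Each one can be set so that two parts of the state space become interchangeable. A private algorithm can react to only a few parameters, so its output must be nearly invariant under most of these interchanges. We then show that such an output cannot rise from one end of the state space to the other, as $V$ does. Throughout this section $\gamma=1$. The proofs are in Appendices~\ref{ap:inf} and~\ref{ap:low}.

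\subsection{Privacy Limits Total Influence}

Let $(M_\theta)$, $\theta\in[0,1]^\Omega$, be processes whose rewards are determined by their transitions, and let $P_\theta(x)$ be the probability of trajectory $x$. We call the family \emph{$(\lambda,\Gamma)$-regular} if each $P_\theta(x)$ is continuously differentiable with $\nabla P_\theta(x)=P_\theta(x)S_\theta(x)$, where for every $\theta$ and every vector $a$
\[
\E S_\theta=0,\qquad\E|\langle a,S_\theta\rangle|\le\lambda\norm a_2,\qquad\E\norm{S_\theta}_2^4\le\Gamma .
\]
Our prior draws the coordinates of $\theta$ independently. Each is $0$, $1$, or uniform on $[0,1]$, with probability $1/3$ each. For an algorithm with finite range, let $\nu_\theta$ be the law of its output on $m$ trajectories from $M_\theta$. Write $H(\nu,\nu')=\norm{\sqrt\nu-\sqrt{\nu'}}_2$ for the Hellinger distance, and define
\[
\Inf_\omega=\E_\theta\sup_{a,b\in[0,1]}H^2(\nu_{\theta^{\omega\to a}},\nu_{\theta^{\omega\to b}}),
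\]
where $\theta^{\omega\to a}$ is $\theta$ with coordinate $\omega$ set to $a$.

\begin{lemma}\label{lem:inf}
For a $(\lambda,\Gamma)$-regular family and an $(\eps,\delta)$-DP algorithm with finite range,
$\sum_{\omega}\Inf_\omega\le4m^2\bigl(\eps\lambda+(\delta\Gamma)^{1/4}\bigr)^2$.
\end{lemma}

We make two reductions, both of which preserve privacy. First, we clip the output to $[0,1]$ and round it to multiples of $\alpha$. The range is then finite and the accuracy is $2\alpha$. Second, we relabel the states by a uniformly random permutation before running the algorithm, and undo this afterwards. Accuracy is retained because our classes are closed under relabelling. The algorithm is now \emph{equivariant}: permuting the states in the data permutes the law of the output in the same way.

\subsection{A Hard Family of Networks}

Assume that $N$ is large, $p\le1/30$ and $\alpha\le1/80$. Let $k$ be the largest integer with $90k^34^k\le N$. Put $\Lambda=30k^2$ and $j_0=\lceil\log_2(1/\alpha)\rceil$. We assume in this subsection that
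\begin{equation}\label{eq:regime}
\alpha2^k\ge C_3k^{5/2}
\end{equation}
for a large constant $C_3$, so that $j_0<k$. The network has three parts.

\emph{Backbone.} This is a path on the multiples of $2^{-k}$ in $[0,\Lambda]$, with edges of conductance $30k2^k$. Its ends are joined to a left sink and a right sink by edges of conductance $1/k$. The \emph{position} $\chi(s)$ of a backbone vertex is the corresponding number.

\emph{Trees.} For each level $j_0\le j\le k$, tile $[0,\Lambda]\times[0,1]$ by closed squares of side $2^{-j}$. Each square $Q$ receives a complete binary tree of height $2(k-j)$, with root $o_Q$. The root is joined to a new vertex, its \emph{port}, which we regard as its parent. The port is joined to the backbone at the left end of the horizontal side of $Q$, and this point is the position of the port and of the whole tree. All these edges have conductance one. We write $u0,u1$ for the children of a vertex $u$. A \emph{link} is a pair $(Q,Q')$ of squares of levels $j$ and $j+1$ such that their horizontal projections intersect and the vertical projection of $Q$ contains that of $Q'$. A square is the first member of at most eight links and the second member of at most two.

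\emph{Swaps.} A swap is a pair $\omega=\{u,u'\}$ of tree vertices of equal height. We identify it with the permutation that exchanges $uv$ and $u'v$ for every binary word $v$. The set $\Omega$ consists of:
\begin{itemize}
\item an \emph{internal swap at $g$} for each non-leaf tree vertex $g$, namely $\{g0,g1\}$ if $g$ has height one and $\{g01,g10\}$ otherwise;
\item the swap $\{o_Q00,\,o_{Q'}\}$ for each link $(Q,Q')$.
\end{itemize}
Each swap $\omega=\{u,u'\}$ contributes two \emph{extra edges} of conductance $\theta_\omega^4$. One joins $u$ to the parent of $u'$, and the other joins $u'$ to the parent of $u$. Parallel conductances add. Every vertex meets a bounded number of extra edges.

The network has fewer than $3k\Lambda4^k\le N$ vertices other than the sinks. We arrange the remaining states in a path. A trajectory of $M_\theta$ follows this path and then, with probability $30p$, enters the backbone at $0$; otherwise it terminates. In the network it moves with probabilities proportional to conductances, and it terminates on entering a sink. Entering the right sink pays one, and all other rewards are zero.

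Call $f:\states\to\R$ \emph{faithful} if its restriction to the network satisfies three conditions: $f\le0.45$ where $\chi\le\alpha$; $f\ge0.55$ where $\chi\ge\Lambda-\alpha$; and $|f(s)-f(s')|\le7\alpha$ whenever $|\chi(s)-\chi(s')|\le\alpha$.

\begin{lemma}\label{lem:net}
For every $\theta$ we have $M_\theta\in\cM(N,p)$ and $\max_s\E_sT\lesssim kN$, and every function uniformly within $2\alpha$ of the value function of $M_\theta$ is faithful. The family is $(240p\sqrt k,N^5)$-regular.
\end{lemma}

For a law $\nu$ on functions $f$ and a permutation $\omega$, let $\omega\nu$ be the law of $f\circ\omega$. The next two lemmas bound the same quantity from opposite sides.

\begin{lemma}\label{lem:sym}
For an equivariant algorithm with finite range, the law $\nu=\E_\theta\nu_\theta$ satisfies $\sum_{\omega\in\Omega}H^2(\nu,\omega\nu)\lesssim\sum_{\omega\in\Omega}\Inf_\omega$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
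If a finitely supported law $\nu$ gives probability at least $2/3$ to faithful functions, then $\sum_{\omega\in\Omega}H^2(\nu,\omega\nu)\gtrsim2^k/(\alpha k^{3/2})$.
\end{lemma}

\subsection{Sample Complexity}

Since $2^k$ is about $\sqrt N$, these lemmas force $(\eps mp)^2$ to be at least about $\sqrt N/\alpha$. Together with Theorem~\ref{thm:up}, this establishes \eqref{eq:main}.

\begin{theorem}\label{thm:low}
If $p\le1/30$, $\alpha\le1/80$ and $\delta\le(\eps p/N)^5$, then
\[
m^*\gtrsim\frac1{p\alpha^2}+\frac1{\eps p\alpha}+\frac{N^{1/4}}{\eps p\sqrt\alpha\,\ln^2N}.
\]
\end{theorem}

Discounting changes $V$ by at most $(1-\gamma)\max_s\E_sT$. Hence for $\alpha\le1/140\wedge1/160$, that is $\alpha\le 1/160$, the same bound holds for every fixed $\gamma\ge1-\alpha/N^2$. A simpler application of Lemma~\ref{lem:inf} shows that Corollary~\ref{cor:up} is also tight.

\begin{theorem}\label{thm:low2}
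Under the assumptions of Theorem~\ref{thm:low}, $m^\circ\gtrsim1/(p\alpha^2)+1/(\eps p\alpha)+\sqrt N/(\eps p)$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

For processes with bounded total reward, we have determined the sample complexity of private policy evaluation in $N$, $p$, $\alpha$ and $\eps$ simultaneously, up to logarithmic factors. Earlier methods perturb Monte Carlo estimates \citep{bgp}, stochastic gradients \citep{xie} or transition counts \citep{qiao}. The last of these addresses offline control, and its privacy term is linear in the number of states per stage and polynomial in the horizon. \citet{gupta} obtain nearly tight bounds for a different task, learning the transition matrix of an ergodic chain from long trajectories. Without privacy, \citet{cr} show that the gain of bootstrapping over Monte Carlo depends on the instance and can vanish. With privacy, bootstrapping improves polynomially on perturbed Monte Carlo even in the worst case.

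Several of our ingredients have antecedents. The energy bound for $V$ is the total variance argument familiar from \citet{azar}. The doubling of anchors resembles the binary tree mechanism \citep{dnpr}, with random sampling in place of a known order on the states. Earlier private estimates are used to shrink later sensitivities by \citet{coinpress}, and Huber minimization is used for private means by \citet{zhao}. \citet{dagan} obtain an upper bound containing a term $d^{1/4}/(\eps\sqrt\alpha)$ for anisotropic Gaussian means in dimension $d$, also by treating about $(\eps m)^2$ coordinates separately. Lemma~\ref{lem:inf} is a form of the score attack \citep{score}, close to the Fisher information bounds of \citet{ccv}. The main new steps are the energy bound for the sampling error in Lemma~\ref{lem:round} and the argument by approximate symmetry in Sec.~\ref{sec:low}.

Our results are theoretical. The logarithmic factors have not been optimized, and the analysis assumes that the $O(\ln N)$ convex programs in DP-Anchor are solved exactly. We leave open the optimal rate for discount factors bounded away from one, and the optimal rate in weighted $\mathrm L_2$ norms. The upper bounds apply in both cases, but the lower bounds do not.

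\appendix

\section{Privacy Analysis of DP-Anchor}\label{ap:priv}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
Let $\mu$ witness that $Y$ is $k$-safe. Each $\res_i$ is $1$-Lipschitz, so the terms counted in the definition equal $\res_i^2/2$ on the ball of radius $(k+1)\Delta$ around $\mu$. The other terms are convex. Hence $J_Y$ is $(n_0+k)$-strongly convex on this ball, and $\mu$ is its only minimizer.

Now let $k\ge1$. Replacing one vector removes at most one of the counted terms, so $J_{Y'}$ is $n_0$-strongly convex on the ball of radius $2\Delta$. Every term has gradient of norm at most $R$, so $\norm{\nabla J_{Y'}(\mu)}_2\le2R$. For $\Delta<\norm u_2\le2\Delta$ we get
\[
\langle\nabla J_{Y'}(\mu+u),u\rangle\ge n_0\norm u_2^2-2R\norm u_2>0 .
\]
By convexity along rays, the left side is positive whenever $\norm u_2>\Delta$. Thus $\norm{\mu_{Y'}-\mu}_2\le\Delta$. The residuals of the unchanged vectors grow by at most $\Delta$, so $Y'$ is $(k-1)$-safe.
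\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $Y,Y'$ differ in one vector. By Lemma~\ref{lem:safe}, $|\psi_Y-\psi_{Y'}|\le1$. If $\max\{\psi_Y,\psi_{Y'}\}\ge2$, then also $\norm{\mu_Y-\mu_{Y'}}_2\le\Delta$, and the DP inequality for this pair follows by composing the Laplace and Gaussian mechanisms. Otherwise both runs return zero with probability at least $1-\delta/2$, and the inequality again holds.

For DP-Anchor, fix the ordering and, for each trajectory index, the sequence of coins used for cuts. A changed trajectory affects the input of one round, in one vector. The earlier rounds have the same law on both datasets. Given their output, the affected round is $(\eps,\delta)$-DP, and the later rounds are post-processing.
\end{proof}

\section{Utility Analysis of DP-Anchor}\label{ap:util}

Each high-probability statement below is a union bound over at most $100N^2m$ events of probability at most $2e^{-L}$, which suffices by the choice of $L$. An \emph{excursion} is a maximal interval of time spent outside $A$. Every excursion ends, because $\bot\in A$. An excursion that visits $b$ contains exactly one last visit to $b$. Therefore $G(s,b)q_b$ is the expected number of excursions that visit $b$, starting from $s$. In particular,
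\begin{equation}\label{eq:hit}
\P_s[\tau_b<\infty]\le G(s,b)q_b .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
For a fixed finite sequence of states, let $W$ be the number of distinct elements of $D$ that occur before any element of $A$. In the first round $W\le1$. In later rounds, given $B$, the set $A\cap\cT$ is a uniformly random subset of $B\cap\cT$ of relative size at least $1/\rho$. The event $W\ge i$ requires the first $i$ distinct elements of $B\cap\cT$ in the sequence to avoid $A$, so $\P[W\ge i]\le e^{-i/\rho}$. In both cases $\E e^{W/(2\rho)}\le2$. By Jensen's inequality, the same bound holds for the average of $W$ under any distribution on sequences that does not depend on the ordering. Such an average exceeds $\ell$ with probability at most $2e^{-L}$.

For (D1), average over trajectories started at $y$. For (D2), apply the strong Markov property at the first visit to $b$ in each excursion. This shows that the left side equals $\E_s\sum_t\one_{s_t=y}W(s_t,s_{t-1},\dots,s_0)$, which is $G(s,y)$ times an average of $W$. For (D3), list the states of each trajectory in order of first visit, and apply the bound to every suffix of the list.
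\end{proof}

Now fix $A,B,f$ as in Lemma~\ref{lem:round}. Let $d_t=r_t+f(s_{t+1})-f(s_t)$. When $s_t\notin A$ this has conditional mean zero, and we denote its conditional variance by $v(s_t)$. For $b\in D$, let $Z_b$ be the sum of $d_t$ from time $\tau_b$ to the end of that excursion, with $Z_b=0$ if $b$ is not visited. The values of $f$ telescope, so $|Z_b|\le5$. Given the history up to $\tau_b<\infty$, the variable $Z_b$ has mean zero and variance $\sigma_b^2=\sum_{y\notin A}G_A(b,y)v(y)\le4$. By (D2),
\begin{equation}\label{eq:var}
\sum_{b\in D}G(s,b)q_b\sigma_b^2\le\ell\,\cE(f)\le4\ell\qquad\text{for all }s .
\end{equation}

Let $P_B(b,a)=\P_b[s_{\tau_B^+}=a]$. For $e:B\to\R$ vanishing on $A$, define
\[
\cD_s(e)=2\sum_{b\in D}G(s,b)\sum_{a\in B}P_B(b,a)\,e(b)\bigl(e(b)-e(a)\bigr).
\]
Any finite sequence $e_0,e_1,\dots$ that ends in zero satisfies $e_0^2+\sum_i(e_{i+1}-e_i)^2=2\sum_ie_i(e_i-e_{i+1})$. Applying this along the successive visits $b_0,b_1,\dots$ to $B$ gives
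\begin{equation}\label{eq:dir}
\cD_s(e)=\E_s\Bigl[(e(b_0)-e(\bot))^2+\sum_i(e(b_{i+1})-e(b_i))^2\Bigr].
\end{equation}
Next let $\bar e(y)=\E_y\,e(s_{\tau_B})$ be the harmonic extension of $e$. Apply the same identity to the sequence $\bar e(s_t)$. The terms on the right with $s_t\notin B$ have mean zero, so
\begin{equation}\label{eq:ext}
\E_s\sum_{t<T}(\bar e(s_{t+1})-\bar e(s_t))^2\le\cD_s(e).
\end{equation}

The following lemma shows that the sampling error contributed by one trajectory is smooth on average.

\begin{lemma}\label{lem:energy}
Let $\zeta_b=Z_b/p_b$ for $b\in D$ and $\zeta_a=0$ for $a\in A$. Then $\E\,\cD_s(\zeta)\le8\ell^2/p$ for every $s$.
\end{lemma}
\begin{proof}
Write $h_{ab}=\P_a[\tau_A<\tau_b]$, and let $a,b\in D$ be distinct. Suppose $\tau_a<\tau_b<\infty$. If an anchor is visited between these times, then $Z_a$ is determined by time $\tau_b$. If not, then $Z_a-Z_b$ is. Conditioning on the history up to $\tau_b$, and arguing symmetrically when $\tau_b<\tau_a$, we find
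\[
\E Z_aZ_b=\P[\tau_a<\tau_b](1-h_{ab})\sigma_b^2+\P[\tau_b<\tau_a](1-h_{ba})\sigma_a^2 .
\]
Here the later hitting time may be infinite, so the two probabilities sum to at least $p_a$. Also $\sigma_a^2\ge(1-h_{ab})\sigma_b^2$, by the strong Markov property. Hence $\E Z_aZ_b\ge p_a(1-h_{ab})(1-h_{ba})\sigma_b^2$. Since $\E\zeta_b^2=\sigma_b^2/p_b$,
\[
\E\,\zeta_b(\zeta_b-\zeta_a)\le(h_{ab}+h_{ba})\,\sigma_b^2/p_b .
\]
For $a\in A$ the left side equals $h_{ab}\sigma_b^2/p_b$, because $h_{ab}=1$. For $a=b$ it is zero.

It remains to average over $a$. First, $\sum_{a\ne b}P_B(b,a)h_{ab}=q_b$. Second, for $a\in D\setminus\{b\}$ let $g=G_{A\cup\{a\}}(b,b)$. Decomposing at the last visit to $b$ before $A\cup\{a\}$ gives $h_{ba}\le gq_b$ and $1-h_{ba}\ge gP_B(b,a)$. Therefore $P_B(b,a)h_{ba}\le q_b\,\P_b[\tau_a<\tau_A]$. By (D1), these bounds sum over $a\in D\setminus\{b\}$ to at most $q_b(\ell-1)$. Thus
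\[
\E\,\cD_s(\zeta)\le\frac{2\ell}p\sum_{b\in D}G(s,b)q_b\sigma_b^2,
\]
and \eqref{eq:var} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $n_b=|\{i:b\in U_i\}|$. Chernoff's bound gives $|n_b/(np_b)-1|\le\sqrt{3L/(np)}\le1/2$ for all $b\in D$, which proves (i).

Write $Z_{ib}$ for the value of $Z_b$ on $x_i$, and let $\bar\zeta$ be the average of $\zeta$ over the batch. Define a pseudometric on $B$ by $\mathrm{dist}(a,b)^2=(2L/n)\,\E(\zeta_a-\zeta_b)^2$, and put $u=7L/(np)$. Since $|\zeta_a-\zeta_b|\le10/p$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|\bar\zeta_a-\bar\zeta_b|\le\mathrm{dist}(a,b)+u\qquad\text{for all }a,b\in B .
\end{equation}
Taking $a=\bot$ yields $|\bar\zeta_b|\le\sigma_b\sqrt{2L/(np)}+u$. Consequently $\xi_b=\sum_iZ_{ib}/n_b=\bar\zeta_b\,np_b/n_b$ satisfies
\begin{equation}\label{eq:xi}
|\xi_b-\bar\zeta_b|\lesssim L/(np),\qquad|\xi_b|\le\sigma_b+2u .
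\end{equation}
Moreover $|y_{ib}-f(b)-Z_{ib}|\le z$ for $b\in U_i$, and so $|\bar y_b-f(b)-\xi_b|\le z$.

For (iii) we use McShane's formula $e_0(b)=\min_{a\in B}\{\bar\zeta_a+\mathrm{dist}(a,b)\}$. This function is $1$-Lipschitz for $\mathrm{dist}$, and $\bar\zeta-u\le e_0\le\bar\zeta$ by \eqref{eq:bern}. It is constant on $A$, with a value in $[-u,0]$. So $e=e_0-e_0(\bot)$ vanishes on $A$, is $1$-Lipschitz, and satisfies $|e-\bar\zeta|\le u$. Set $f'=f+\bar e$, which is $B$-consistent and equals $f$ on $A$. The first inequality in (iii) follows from \eqref{eq:xi}. The second follows from $|e(b)|\le\mathrm{dist}(b,\bot)\le\sqrt{8L/(np)}$. By \eqref{eq:dir}, $\cD_s$ is a nonnegative combination of squared differences. The Lipschitz property and Lemma~\ref{lem:energy} therefore give
\[
\cD_s(e)\le(2L/n)\,\E\,\cD_s(\zeta)\le16\ell^2L/(np)\qquad\text{for all }s .
\]
The third inequality now follows from \eqref{eq:ext} and Minkowski's inequality.

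For (ii), we have $|y_{ib}-\bar y_b|\le|Z_{ib}|+\sigma_b+2u+2z$. So it suffices to show that $\sum_{b\in U_i}(Z_{ib}^2+\sigma_b^2)\lesssim\ell L$. Let $W_j$ be the part of this sum coming from states first visited in the $j$th excursion, truncated at $29\ell$. Under (D3) the truncation has no effect. By \eqref{eq:hit} and \eqref{eq:var}, at the start of the trajectory and after any excursion, the conditional expectation of the sum of the remaining $W_j$ is at most
\[
2\max_s\sum_{b\in D}\P_s[\tau_b<\infty]\,\sigma_b^2\le8\ell .
\]
We now argue as in Khas'minskii's lemma. When the running sum first reaches a multiple of $53\ell$, it overshoots by at most $29\ell$. By Markov's inequality, it then reaches the next multiple with conditional probability at most $1/3$. Hence $\P[\sum_jW_j\ge53\ell\lceil L\rceil]\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We first record how DP-Mean behaves on good inputs. Suppose every coordinate is observed at least $2n_0=np/2$ times, and all residuals at $\bar y$ are at most $R/2$. Then $\nabla J_Y(\bar y)=0$ and $\psi_Y\ge\lfloor n_0/4\rfloor$. Since $n_0\ge CL/\eps$, with high probability the test passes and each output coordinate is within $\sigma\sqrt{2L}\lesssim R\kappa$ of $\bar y$.

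The function $V$ is $A_0$-consistent, and $\cE(V)\le1$. Indeed, over an excursion outside $A_0$, the expected sum of the squared increments is the conditional variance of the reward collected in that excursion. This reward lies in $[0,1]$, so its variance is at most its mean. By \eqref{eq:total}, the means sum to at most one in expectation.

Start from $f=V$ and $z=0$. We maintain the following invariant at the start of each round:
\[
f\text{ is $A$-consistent},\quad\norm f_\infty\le2,\quad\cE(f)\le4,\quad|\hat V-f|\le z\text{ on }A,\quad K(z+\kappa)^2\le L^2 .
\]
The batch of the round is independent of $A$, $B$, $f$ and $\hat V|_A$, so Lemmas~\ref{lem:dense} and~\ref{lem:round} apply. Since $|D|\le\rho K$ and $L/(np)\le\kappa$, part (ii) gives $\res_i(\bar y)^2\lesssim\rho L^2$. Fix $C_1$ so that this implies $\res_i(\bar y)\le R/2$. After the round we replace $f$ by $f'$, and $z$ increases by $O(L\kappa\sqrt\rho)$.

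There are at most $L$ rounds, and all but possibly the last have $\rho=2$ and $\ell=4L$. Over these rounds $z+\kappa$ stays below $C_2L^2\kappa$ for an absolute constant $C_2$, which we now fix. The definition of $K$ then gives $K(z+\kappa)^2\le L^2$. Over the same rounds, $\sqrt{\cE(f)}$ and $\norm f_\infty$ increase by at most $16L^{5/2}/\sqrt{np}$, which is at most one because $mp\ge CL^6$. So the invariant is preserved.

After the last round, $\norm{f-V}_\infty\lesssim L^{3/2}/\sqrt{np}$ and $z\lesssim L^2\kappa+L\kappa\sqrt{|\cT|/K}$. The choice of $K$ gives $\sqrt{|\cT|/K}\lesssim1+L\kappa\sqrt N$. Substituting $n\ge m/(2L)$ and $\kappa\le2L^2/(\eps mp)$ proves the bound. Each of the at most $N$ rounds uses three high-probability statements, so the failure probability is at most $\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:up}]
Use half of the data to release the empirical visit frequencies with the Gaussian mechanism. Their sensitivity is $O(\sqrt N/m)$. Let $\cT$ be the set of states whose noisy frequency is at least $p/2$. If $\eps mp\ge CL\sqrt N$, then Gaussian and Chernoff tail bounds show that, with high probability, $\cT$ contains every state with $p_s\ge p$ and none with $p_s<p/4$. Run DP-Anchor on the other half with this $\cT$ and with $p/4$ in place of $p$. The claim follows from Theorem~\ref{thm:up}, since now $\sqrt N/(\eps mp)^2\le1/(\eps mp)$.
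\end{proof}

\section{Total Influence of Private Algorithms}\label{ap:inf}

\begin{proof}[Proof of Lemma~\ref{lem:inf}]
Fix $\theta$ and $i$, and write $S=S_\theta$. Let $P(o,x)$ be the joint law of the output $o$ and the trajectory $x_i$, and let $P'(o,x)=\nu_\theta(o)P_\theta(x)$. The law $P'$ arises by replacing $x_i$ with an independent copy in the input. So $P$ and $P'$ satisfy the DP inequality in both directions. Let $\tilde P$ be $P$ clipped pointwise to $[e^{-\eps}P',e^\eps P']$, and let $r=P-\tilde P$. Then $\sum|r|\le2\delta$ and $|r|\le P+P'$. Since $\E S=0$,
\[
\nu_\theta(o)\,\E[S(x_i)\mid o]=\sum_xS(x)(\tilde P-P')(o,x)+\sum_xS(x)r(o,x).
\]
We have $|\tilde P-P'|\le2\eps P'$. Testing against unit vectors shows that the first sum has norm at most $2\eps\lambda\nu_\theta(o)$. By Cauchy--Schwarz, the second has squared norm at most $2\nu_\theta(o)\sum_x\norm{S(x)}_2^2|r(o,x)|$, and $\sum_{o,x}\norm{S(x)}_2^2|r(o,x)|\le2\sqrt{\delta\Gamma}$. Hence $\E[S(x_i)\mid o]$ has $\mathrm L_2$ norm at most $2\eps\lambda+2(\delta\Gamma)^{1/4}$. Put $\phi(o)=\sum_i\E[S(x_i)\mid o]$ and $\mathcal I_\omega(\theta)=\E\,\phi_\omega(o)^2$. Then
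\[
\sum_\omega\mathcal I_\omega(\theta)\le4m^2\bigl(\eps\lambda+(\delta\Gamma)^{1/4}\bigr)^2 .
\]

Since $\E|S_\omega|\le\lambda$ for all $\theta$, Fubini's theorem shows that $\nu_\theta(o)$ is absolutely continuous in $\theta_\omega$, with derivative $\nu_\theta(o)\phi_\omega(o)$. Integrate the derivative of $\sqrt{\nu_\theta(o)+t}$, apply Cauchy--Schwarz, and let $t\downarrow0$. This gives
\[
\sup_{a,b}H^2(\nu_{\theta^{\omega\to a}},\nu_{\theta^{\omega\to b}})\le\frac14\int_0^1\mathcal I_\omega(\theta^{\omega\to a})\,da .
\]
The prior of $\theta_\omega$ dominates one third of Lebesgue measure, so $\Inf_\omega\le\E_\theta\,\mathcal I_\omega(\theta)$. Summing over $\omega$ finishes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{ap:low}

We use the following facts about electrical networks \citep[Chapters 2 and 3]{lp}. Let $w(s,s')$ denote conductances and let $w(s)=\sum_{s'}w(s,s')$. The function $g(s,s')=G(s,s')/w(s')$ is symmetric, and $g(s,s)$ is the effective resistance between $s$ and the set of sinks. The value function is the voltage when the sinks are held at $0$ and $1$. The total current is the minimum Dirichlet energy among functions with these boundary values, and no edge carries more than the total current. Increasing conductances cannot increase effective resistances.

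\begin{proof}[Proof of Lemma~\ref{lem:net}]
\emph{Values.} Let $\iota$ be the total current. The backbone and the two sink edges have resistance $3k$ in series, so $\iota\ge1/(3k)$. For an upper bound take the function $(1+\chi/\Lambda)/3$. Its energy on those edges is $1/(3k)$. The only other edges that change the position are extra edges of links. Between levels $j$ and $j+1$ there are at most $16\Lambda4^j$ of these, and each changes the position by at most $2^{-j}$. Hence
\[
\iota\le\frac1{3k}+\frac{16k}{9\Lambda}\le\frac{0.4}k .
\]
It follows that $V(0)=1-V(\Lambda)=k\iota\in[1/3,0.4]$. Each backbone edge has a voltage drop of at most $\iota/(30k2^k)$, so $V$ is $(1/\Lambda)$-Lipschitz on the backbone.

Start the walk at a network vertex $s$ and stop it on the backbone. Its position changes only when it crosses an extra edge of a link, and then by at most $2^{-j_0}\le\alpha$. The endpoints of such edges are within four unit edges of the backbone, and $w$ is bounded off the backbone. So after each crossing, the walk reaches the backbone before the next crossing with probability bounded below by an absolute constant. The expected number of crossings is therefore bounded, and $|V(s)-V(\chi(s))|\le C\alpha/\Lambda\le\alpha$ for large $k$. A function $f$ within $2\alpha$ of $V$ thus satisfies $|f(s)-V(\chi(s))|\le3\alpha$. It is faithful because $0.4+4\alpha\le0.45$.

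\emph{Visits.} The two sink edges give $k/2\le g(0,0)\le k$. The path from $s$ through its port and the backbone to the left sink gives $g(s,s)\le5k$. By the maximum principle $V(s)\le V(\Lambda)\le2/3$, so $\P_s[\tau_0<\infty]\ge1/3$. Therefore
\[
\P_0[\tau_s<\infty]=\frac{g(0,s)}{g(s,s)}=\frac{\P_s[\tau_0<\infty]\,g(0,0)}{g(s,s)}\ge\frac1{30},
\]
and $p_s\ge p$. The same identity gives $g(0,s)\le k$. The total conductance is $O(k^34^k)=O(N)$ and $g\le5k$, so $\E_sT\lesssim kN$.

\emph{Regularity.} The score is $S=\sum_{t<T}\xi_t$, where $\xi_t=\nabla\ln(w(s_t,s_{t+1})/w(s_t))$ inside the network and $\xi_t=0$ outside. Transitions of probability zero have zero gradient, so the $\xi_t$ are martingale differences. Let a dot denote the derivative in direction $a$. By Cauchy--Schwarz, $\dot w(s,s')^2\le16\,w(s,s')\sum a_\omega^2$, where the sum runs over the extra edges joining $s$ and $s'$. The conditional variance of $\langle a,\xi_t\rangle$ at $s$ is at most $w(s)^{-1}\sum_{s'}\dot w(s,s')^2/w(s,s')$. Given that the walk enters the network, it visits $s$ at most $kw(s)$ times in expectation. Each swap has four oriented extra edges, so the conditional second moment of $\langle a,S\rangle$ is at most $64k\norm a_2^2$. Hence $\E|\langle a,S\rangle|\le240p\sqrt k\norm a_2$.

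Finally, $\norm{\nabla w(s,s')}_2\lesssim w(s,s')^{3/4}$, $\norm{\nabla w(s)}_2\lesssim1$ and $w(s)\ge1$, and only boundedly many $s'$ have $\nabla w(s,s')\ne0$. So $\E[\norm{\xi_t}_2^4\mid s_t]\lesssim1$. Markov's inequality and the Markov property give $\P[T>jCkN]\le2^{-j}$. By Minkowski's inequality, $(\E\norm S_2^4)^{1/4}\lesssim\sum_t\P[T>t]^{1/4}\lesssim kN$. Thus $\E\norm S_2^4\le N^5$ for large $N$. The same estimate shows that $\sum_t\E\norm{\xi_t}_2$ is finite, so $\E S=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
Fix $\omega=\{u,u'\}$ and consider the subtrees rooted at $u$ and $u'$. Let $\cK(\omega)$ be the set of swaps that have an extra edge meeting these subtrees, excluding the internal swaps at vertices of the subtrees. It contains $\omega$. Each of its members has an extra edge with an endpoint at most two generations below $u$ or $u'$. Hence $|\cK(\omega)|\lesssim1$, and each swap lies in boundedly many of the sets $\cK(\omega)$.

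Let $\theta^*$ be obtained from $\theta$ by setting coordinate $\omega$ to one and the other coordinates in $\cK(\omega)$ to zero. In $M_{\theta^*}$, the only edges of positive conductance leaving either subtree join its root to the parents of $u$ and $u'$, and these conductances are the same for both roots. So relabelling $M_{\theta^*}$ by $\omega$ merely exchanges the parameters of the internal swaps of the two subtrees. These parameters are i.i.d. By equivariance, $\nu^*=\E_\theta\nu_{\theta^*}$ satisfies $\omega\nu^*=\nu^*$. The triangle inequality now gives $H(\nu,\omega\nu)\le2H(\nu,\nu^*)$.

Pass from $\theta$ to $\theta^*$ one coordinate at a time. Each intermediate vector is distributed as the prior conditioned on an event of probability at least $3^{-|\cK(\omega)|}$. By joint convexity of $H^2$ and the triangle inequality,
\[
H^2(\nu,\nu^*)\le\E_\theta H^2(\nu_\theta,\nu_{\theta^*})\lesssim\sum_{\omega'\in\cK(\omega)}\Inf_{\omega'} .
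\]
Summing over $\omega$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Write $H_\omega=H(\nu,\omega\nu)$. For any event $F$ and any law $\nu'$, the triangle inequality gives
\begin{equation}\label{eq:hell}
\nu(F)\le2\nu'(F)+2H^2(\nu,\nu'),
\end{equation}
and the same holds with $\nu$ and $\nu'$ exchanged. We also use an inequality of \citet{enflo}: if $\omega_1,\dots,\omega_r$ are commuting involutions, then
\begin{equation}\label{eq:enflo}
H^2(\nu,\omega_1\cdots\omega_r\nu)\le\textstyle\sum_iH^2_{\omega_i}.
\end{equation}
To verify it, decompose $\sqrt\nu$ into joint eigenvectors of these commuting orthogonal involutions. If the product acts as $-1$ on a component, then so does some $\omega_i$.

\emph{Step 1: trees are balanced.} For a tree vertex $u$, let $\bar f_u$ and $\osc_uf$ be the average and the range (maximum minus minimum) of $f$ on the leaves below $u$. If $u$ has height $h\ge1$, call it \emph{unbalanced} for $f$ when
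\[
|\bar f_{u0}-\bar f_{u1}|>2\sqrt{\ln(2N)}\;2^{-h/2}\,\osc_uf .
\]
We claim that
\begin{equation}\label{eq:bal}
\nu(u\text{ is unbalanced})\le2/N+16k\textstyle\sum_{\omega}H_\omega^2,
\end{equation}
where the sum runs over the internal swaps of the tree containing $u$.

Index the leaves below $u$ by words of length $h$. For $d\le h-2$, applying all internal swaps at vertices $d$ generations below $u$ exchanges letters $d+1$ and $d+2$ of every word. Doing so for $d=0,\dots,h-2$ moves the first letter to the end. Now apply a uniformly random subset of the internal swaps at the vertices of height one in this subtree, and then move the letter back. The resulting permutation $\sigma$ exchanges the leaves $u0v$ and $u1v$ with probability $1/2$, independently for each word $v$. It preserves $\osc_uf$. By Hoeffding's inequality, for every fixed $f$, the vertex $u$ is unbalanced for $f\circ\sigma$ with probability at most $1/N$.

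On the other hand, $\sigma$ is a product of $2h-1\le4k$ layers of disjoint swaps, and it uses each swap at most twice. By \eqref{eq:enflo} and the triangle inequality, $H^2(\nu,\sigma\nu)\le8k\sum_\omega H_\omega^2$. Applying \eqref{eq:hell} with $\nu'=\sigma\nu$ and averaging over $\sigma$ proves \eqref{eq:bal}.

\emph{Step 2: few links break.} Consider a link $(Q,Q')$ with swap $\omega$, and write $o=o_Q$. Call the link \emph{broken} if $o$ or $o0$ is unbalanced for $f$, or if $o0$ is unbalanced for $f\circ\omega$. Let $b(f)$ be the number of broken links. There are at most $N$ links, and each square is the first member of at most eight. So \eqref{eq:hell} and \eqref{eq:bal} give
\begin{equation}\label{eq:broken}
\E_\nu\,b(f)\lesssim1+k\textstyle\sum_{\omega\in\Omega}H_\omega^2 .
\end{equation}

Put $a_Q=\bar f_{o_Q}$. If $f$ is faithful, its range on the two trees of a link is at most $7\alpha$. If moreover the link is unbroken and $Q$ has level $j$, then
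\begin{equation}\label{eq:link}
|a_Q-a_{Q'}|\le\tfrac12|\bar f_{o0}-\bar f_{o1}|+\tfrac12|\bar f_{o00}-\bar f_{o01}|+|\bar f_{o01}-a_{Q'}|\le2^j\eta,
\end{equation}
where $\eta=C\alpha\sqrt k\,2^{-k}$. The last term is controlled because $a_{Q'}$ is the average of $f\circ\omega$ below $o00$. We take the constant large enough that $2^k\eta\ge7\alpha$.

\emph{Step 3: a faithful function breaks many links.} Fix a faithful $f$, and call a square \emph{faulty} if it is the first member of a broken link. Draw a horizontal line at a uniformly random height in $[0,1]$. Almost surely, the squares that it meets correspond bijectively to the dyadic intervals of levels $j_0,\dots,k$ in $[0,\Lambda]$. Give an interval $I$ of level $j$ the weight $\eta(I)=2^j\eta$. Call it \emph{bad} if it contains a faulty interval, possibly itself, and \emph{good} otherwise. Intervals of level $k$ are good, so the maximal good intervals $I_1,\dots,I_r$ tile $[0,\Lambda]$ from left to right.

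Each $I_i$ has level $j_0$ or is a half of a bad interval. The weights of an interval and of all its ancestors sum to at most twice its own weight. Hence
\begin{equation}\label{eq:stop}
\sum_i\eta(I_i)\le\Lambda4^{j_0}\eta+4\sum_{I\text{ bad}}\eta(I)\le\Lambda4^{j_0}\eta+8\sum_{I\text{ faulty}}\eta(I).
\end{equation}

Let $l$ be the larger of the levels of $I_i$ and $I_{i+1}$. Descend from the longer interval to level $l$, always choosing the half that touches their common endpoint. All intervals on the way are good, so by \eqref{eq:link} the value of $a$ changes by at most $2^l\eta$ in total. We now have two adjacent good intervals of level $l$. If $l<k$, both have unbroken links to the same interval of level $l+1$ at their common endpoint, so their values differ by at most $2\cdot2^l\eta$. If $l=k$, their values differ by at most $7\alpha\le2^l\eta$, by faithfulness. In either case
\[
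|a_{I_i}-a_{I_{i+1}}|\le3\bigl(\eta(I_i)+\eta(I_{i+1})\bigr).
\]
Faithfulness gives $a_{I_r}-a_{I_1}\ge0.1$, so $\sum_i\eta(I_i)\ge1/60$.

The line meets a given square of level $j$ with probability $2^{-j}$. Taking expectations in \eqref{eq:stop} therefore yields $1/60\le\Lambda4^{j_0}\eta+8\eta\,b(f)$. The first term is $O(k^{5/2}/(\alpha2^k))$, and we fix $C_3$ in \eqref{eq:regime} so that it is at most $1/120$. Thus every faithful $f$ has $b(f)\gtrsim2^k/(\alpha\sqrt k)$. For large $k$, comparing this with \eqref{eq:broken} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For the first two terms, consider a start state which, with probability $p$, leads through all the other states in turn and otherwise terminates. The last state pays a Bernoulli reward of mean $1/2+2\alpha$ or $1/2-2\alpha$. An accurate algorithm has output laws at total variation distance at least $1/3$ in the two cases. The two trajectory laws have squared Hellinger distance $O(p\alpha^2)$, so $m\gtrsim1/(p\alpha^2)$. The two datasets can also be coupled to differ in $4mp\alpha$ trajectories on average. Changing one trajectory moves the output law by at most $e^\eps-1+\delta\le3\eps$ in total variation, so $m\gtrsim1/(\eps p\alpha)$.

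If $N$ is bounded, the third term is dominated by the second. The same is true if \eqref{eq:regime} fails, since then $\sqrt N\lesssim k^{3/2}2^k\lesssim k^4/\alpha$. In the remaining case, make the algorithm equivariant with finite range as in Sec.~\ref{sec:low}. By Lemma~\ref{lem:net}, its output under $\nu=\E_\theta\nu_\theta$ is faithful with probability at least $2/3$. Since $(\delta N^5)^{1/4}\le\eps p$, Lemmas~\ref{lem:rigid}, \ref{lem:sym} and~\ref{lem:inf} give
\[
\frac{2^k}{\alpha k^{3/2}}\lesssim\sum_\omega H^2(\nu,\omega\nu)\lesssim\sum_\omega\Inf_\omega\lesssim k\,(\eps mp)^2 .
\]
Using $2^k\gtrsim\sqrt N/k^{3/2}$ and $k\lesssim\ln N$, we conclude that $(\eps mp)^2\gtrsim\sqrt N/(\alpha\ln^4N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
The first two terms follow from $m^\circ\ge m^*$, and they dominate when $N$ is bounded. Let $d=\lfloor(N-3)/4\rfloor$. From a start state, the process enters each of two lanes $l\in\{0,1\}$ with probability $2p$, and otherwise terminates. Lane $l$ is a path of $d+1$ states that ends with reward $l$. Its $i$th step makes a detour through an additional state $u_{l,i}$ with probability $\theta_i^4/2$. Any remaining states are never visited.

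Given that a lane is entered, the $d$ coordinates of the score are independent and centred, with bounded fourth moments. So the family is $(Cp,CN^2)$-regular. Take an accurate equivariant algorithm with finite range, and consider the event $\hat V(u_{0,i})<\hat V(u_{1,i})$. If $\theta_i=1$, both states have visit probability $p$ and their values are $0$ and $1$, so the event has probability at least $2/3$. If $\theta_i=0$, neither state occurs in the data, so by equivariance the event has probability at most $1/2$. Hence $\Inf_i\gtrsim1$ for every $i$, and Lemma~\ref{lem:inf} gives $d\lesssim(\eps mp)^2$.
\end{proof}

\end{document}
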